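\documentclass[10pt]{amsart}
\usepackage{amssymb}
\def\al{\alpha}
\def\om{\Omega}
\def\pa{\partial}
\def\R{\mathbb R}
\def\Ex{\mathbb E}
\def\wtw{\widetilde W}
\def\whw{\widehat W}
\def\cH{\mathcal H}
\def\cE{\mathcal E}
\def\cA{\mathcal A}
\def\oa{\overline\al}
\def\ua{\underline\al}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Iteration Counts of FETI-DP]{Iteration Counts of FETI-DP for a Discontinuous Galerkin Method in Log-normal and High Contrast Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound from below and above the number of conjugate gradient iterations of FETI-DP for a composite finite element and discontinuous Galerkin method on $N$ square subdomains with nonmatching grids. The ratio $H/h$ is bounded, arithmetic is exact, and errors are measured in the energy norm. Take a log-normal coefficient whose logarithm has bounded mean and a covariance matrix bounded above and below, and a Gaussian load whose covariance is the stiffness matrix. Reducing the error by a fixed, sufficiently small factor then takes $\exp(\Theta(\sqrt{\log N}))$ iterations, with probability tending to one. This holds for the usual scalings, including deluxe, and for every local semi-algebraic choice, adaptive or not, of at most $m$ additional primal constraints per edge, provided $H/h\ge13(m+2)$. For the same loads and independent coefficients with tail $\exp(1-t^\beta)$, the count is bounded at every tolerance if and only if $\beta\ge1/2$. One scalar weight per subdomain in the preconditioner restores a bounded count for these loads in all these media. Finally, for two-valued coefficients with inclusions of bounded diameter, vertex constraints and the usual diagonal scalings give a count at most logarithmic in the contrast, for every load.
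\end{abstract}
\maketitle

\section{Introduction}

Let $\om=(0,L)^2$ and let $u^*\in H^1_0(\om)$ solve
\begin{equation}\label{model}
\int_\om\al\,\nabla u^*\cdot\nabla v\,dx=f(v)\qquad\text{for all }v\in H^1_0(\om).
\end{equation}
In subsurface flow the permeability $\al>0$ spans many orders of magnitude, and it is usually modelled as a log-normal random field \cite{Fr75}. We ask how many preconditioned conjugate gradient (PCG) iterations FETI-DP needs for \eqref{model} when the number $N$ of subdomains grows and the local problems keep their size.

FETI-DP was introduced in \cite{FL01} and analyzed in \cite{MT01}. Dryja, Galvis and Sarkis \cite{DGS13,DGS15} formulated it for the composite finite element (FE) and discontinuous Galerkin (DG) method, in which independently meshed subdomains are coupled by interior penalty terms. Du, Ma, Rahman and Xu \cite{DMRX14}, building on \cite{PS08,PS11}, allowed $\al$ to vary inside the subdomains. They bounded the condition number by $C(H/h)^2$ times the largest contrast in the boundary layer of a subdomain, and asked how the dependence on this contrast could be removed. Adaptive coarse spaces remove it if one accepts as many primal constraints as a bad edge may require \cite{MS07,KRR16}. Cheaper variants use a fixed number per edge \cite{HKLW20}.

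A large condition number need not mean many iterations. In the third experiment of \cite{DMRX14} it grows by four orders of magnitude, while the count only goes from 44 to 145. In exact arithmetic an isolated large eigenvalue costs one iteration \cite{AL86}. Bounds based on finitely many outliers are given in \cite{GH99,XZ08}, and clustered spectra of Schwarz methods are studied in \cite{SCH25,CHVH26}. In a log-normal medium only a vanishing fraction of the subdomains is very bad, so one might expect a bounded count at a fixed tolerance for typical loads. We know of no earlier result that decides this.

We show that the expectation is wrong, find where it begins to fail, and give a remedy. Throughout, $H/h$ is bounded and arithmetic is exact. In the first three results the load is Gaussian and excites all modes equally in energy. They allow at most $m$ constraints per edge in addition to the vertices, with $H/h\ge13(m+2)$. The scaling and the constraints may be given by any local semi-algebraic rule as specified in Section~\ref{sec:feti}.
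\begin{itemize}
\item For nondegenerate log-normal coefficients of any positive variance, a fixed, sufficiently small error reduction takes $\exp(\Theta(\sqrt{\log N}))$ iterations (Theorem~\ref{thm:logn}). This exceeds every power of $\log N$.
\item For independent coefficients $\al\ge1$, the threshold for a bounded count is the tail $e^{-\sqrt t}$ (Theorem~\ref{thm:tail}).
\item If each subdomain's part of the preconditioner is divided by its local contrast, a quantile of the contrasts replaces their maximum in the iteration bound (Theorem~\ref{thm:damp}).
\item For two-valued coefficients with inclusions of bounded diameter, the unmodified method of \cite{DMRX14} needs at most logarithmically many iterations in the contrast, for every $N$ and every load (Theorem~\ref{thm:two}).
\end{itemize}

The mechanism behind the lower bounds is classical. PCG matches moments of a spectral measure \cite{LS13}, and the log-normal law is Stieltjes' example of a measure not determined by its moments. The tail $e^{-\sqrt t}$ is the borderline between the criteria of Carleman and Krein \cite{Sc17}. Growth conditions of this kind appear in the theory of conjugate gradients for unbounded operators \cite{CM22}. Limiting eigenvalue distributions and random loads are used in \cite{BK01,DT21}, and producing eigenvalues from rare local patterns is the idea behind Lifshitz tails \cite{PF92}. The new step is to show that FETI-DP has eigenvalues in every window of width about $\sqrt t$ around a large $t$, although its coarse problem couples all subdomains.

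Sections 2 and 3 describe the discretization and the FETI-DP methods. Section 4 contains the main results. The two remaining upper bounds are proved in Section 5, and Section 6 gives examples.

We write $b(v)=b(v,v)$ for a bilinear form, and $|\cdot|$ for the Euclidean norm of nodal values. Positive constants $c,C$, and those implied by $\simeq$, may depend on the bound for $H/h$, on the method and on the parameters in the hypotheses. They never depend on $N$ or on the realization of $\al$.

\section{DG Discretization}

Let $L\ge2$ be an integer and divide $\om$ into $N=L^2$ unit squares $\om_i$. Fix integers $m\ge0$ and $n$. Each $\om_i$ is divided into $n_i\times n_i$ equal squares, cut into triangles by parallel diagonals, where
\[
13(m+2)\le n_i\le n,\qquad h_i=1/n_i .
\]
The $n_i$ are otherwise arbitrary. The coefficient has a constant value $\al_\tau>0$ on each triangle $\tau$.

An \emph{edge} $E$ is a closed common side of two subdomains $\om_i$ and $\om_{i'}$. The nodes of both meshes cut it into \emph{segments}. Let $\al_E$ be the pointwise harmonic mean of the coefficients on its two sides, let $h_E$ be the harmonic mean of $h_i$ and $h_{i'}$, and put $l_E=2$.

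As in \cite{DGS13,DMRX14}, an element of the local space $W_i$ consists of an \emph{own} function $w_i$, continuous and piecewise linear on $\om_i$, and a \emph{ghost} function $w_i^E$ for each edge $E$ of $\om_i$. The ghost function is continuous and piecewise linear on the neighbor's mesh of $E$. For a side $E\subset\pa\om$ put $w_i^E=0$, $\al_E=\al$, $h_E=h_i$ and $l_E=1$. Define
\begin{align*}
d_i(w)&=\int_{\om_i}\al|\nabla w_i|^2+\sum_{E\subset\pa\om_i}\frac{\delta}{l_Eh_E}\int_E\al_E(w_i^E-w_i)^2,\\
a_i(w)&=d_i(w)+\sum_{E\subset\pa\om_i}\frac2{l_E}\int_E\al_E\,\pa_nw_i\,(w_i^E-w_i).
\end{align*}
We fix the penalty parameter $\delta$ so large that
\begin{equation}\label{equiv}
a_i(w)\simeq d_i(w);
\end{equation}
see \cite[Lemma 2.1]{DMRX14} and \cite{EGLMS13}. This follows from the discrete trace inequality, since $\al_E\le2\al|_{\om_i}$ and $h_E\le2h_i$. It remains true if the terms of some edges are omitted from both forms.

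Put $W=\prod_iW_i$, $a=\sum_ia_i$ and $d=\sum_id_i$. For a set $Q$ of subdomains, $a_Q$ and $d_Q$ are the sums over $Q$. The \emph{jump} of $w\in W$ on $E$ is
\[
(Bw)_E=\bigl(w_i|_E-w_{i'}^E,\ w_i^E-w_{i'}|_E\bigr).
\]
The space $\whw=\ker B$ is the composite FE/DG space. Given a load $f\in W^*$, the discrete solution $u_h\in\whw$ satisfies $a(u_h,v)=f(v)$ for all $v\in\whw$.

The boundary layer of $\om_i$ consists of its triangles that touch $\pa\om_i$. Let $\oa_E$ and $\ua_E$ be the largest and smallest values of $\al$ in the boundary layers of the two subdomains sharing $E$, and set
\[
\kappa_E=\oa_E/\ua_E,\qquad\kappa_i=\max\{\kappa_E:E\text{ an edge of }\om_i\}.
\]

\section{FETI-DP Preconditioners}\label{sec:feti}

\subsection{The FETI-DP problem}
Among the jumps on $E$ that vanish at both endpoints, choose a subspace $\Lambda_E$ of codimension at most $m$. Thus the vertices are primal, and each edge carries at most $m$ further constraints. Set
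\[
\Lambda=\bigoplus_E\Lambda_E,\qquad\wtw=\{w\in W:Bw\in\Lambda\}.
\]
Then $N\le\dim\Lambda\le CN$. The form $a$ is positive definite on $\wtw$; let $\widetilde A$ be its operator there. The FETI-DP system for the multiplier $\zeta\in\Lambda^*$ is
\[
F\zeta=B\widetilde A^{-1}f,\qquad F=B\widetilde A^{-1}B^T .
\]
The quadratic form of $F^{-1}$ on $\Lambda$ is
\[
K(\mu)=\min\{a(w):w\in\wtw,\ Bw=\mu\}.
\]
The minimizer is $a$-orthogonal to $\whw$.

\subsection{The preconditioner}
A \emph{scaling} assigns to each edge a linear map $\cH_E:\Lambda_E\to\wtw$. With $\cH\mu=\sum_E\cH_E\mu_E$, the preconditioner $M^{-1}$ is the operator of the form
\[
P(\mu)=a(\cH\mu).
\]
We assume the following throughout.
\begin{enumerate}
\item[(A1)] $B\cH_E\mu=\mu$. The vector $\cH_E\mu$ is zero outside the two subdomains sharing $E$, and its own and ghost functions vanish on all other edges.
\item[(A2)] $a(\cH_E\mu)\le C\oa_E|\mu|^2$.
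\item[(A3)] $\Lambda_E$ and $\cH_E$ are determined by the meshes and the coefficient within $r_0$ rows and columns of these two subdomains, with $r_0\ge1$ fixed. The rule is independent of $N$, invariant under translations of the subdomain grid, and semi-algebraic in the values $\al_\tau$.
\end{enumerate}
Semi-algebraic means that the graph of the rule is described by finitely many polynomial equations and inequalities. Continuity is not required.

A diagonal scaling splits the jump at each node between its two copies, with weights in $[0,1]$ of sum one. Call the resulting vector $D\mu$. Then $\cH\mu$ is obtained from $D\mu$ by minimizing $a$ over the nodal values that lie on no edge. This is the Dirichlet preconditioner. The weight of the copy in $W_i$ is $\hat\al_{i'}/(\hat\al_i+\hat\al_{i'})$. In \cite{DMRX14}, $\hat\al_i$ is the maximum of $\al$ over the boundary layer of $\om_i$. For \emph{pointwise} weights \cite{PS08} it is the maximum over the triangles of $\om_i$ containing the node. The \emph{deluxe} scaling \cite{DGS15} also minimizes $a(\cH_E\mu)$ over all ways of splitting the jump.

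In each case $a(\cH_E\mu)\le a(D\mu)$ for $\mu\in\Lambda_E$, which gives (A2), and (A1) is clear. These scalings satisfy (A3). So do edge moments, averages with semi-algebraic weights, and the $m$ dominant eigenvectors of the usual local eigenvalue problems, with ties broken semi-algebraically.

Let $T=FM^{-1}$. It is self-adjoint on $(\Lambda,K)$, and $K(T\mu,\mu')=P(\mu,\mu')$.

\begin{lemma}\label{lem:basic}
If $(Bw)_E$ vanishes at the endpoints of $E$, then
\begin{equation}\label{local}
\ua_E|(Bw)_E|^2\le C\bigl(d_i(w)+d_{i'}(w)\bigr),
\end{equation}
and the penalty terms of the other edges may be omitted on the right. Moreover,
\begin{equation}\label{basic}
c\sum_E\ua_E|\mu_E|^2\le K(\mu)\le P(\mu)\le C\sum_E\oa_E|\mu_E|^2 .
\end{equation}
In particular, the eigenvalues of $T$ lie in $[1,C\max_E\kappa_E]$.
\end{lemma}

\begin{proof}
Only finitely many pairs of meshes occur, so all norms on the local spaces are uniformly equivalent. The gradient terms control the oscillation of the two own functions along $E$. The penalty terms on $E$ control their differences from the ghost functions. All these terms have weights at least $c\,\ua_E$. Hence they control the oscillation of the jump, which vanishes at the endpoints. This proves \eqref{local} and, with \eqref{equiv}, the first inequality in \eqref{basic}. The other two follow from (A1) and (A2), since a subdomain has at most four edges.
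\end{proof}

\subsection{The iteration count}
Start PCG from $\zeta_0=0$. The error of the $j$-th primal iterate is $e_j=\widetilde A^{-1}(f-B^T\zeta_j)-u_h$. It is $a$-orthogonal to $\whw$, so $a(e_j)=K(Be_j)$. This is the quantity that PCG minimizes. Let $\lambda_r$ be the eigenvalues of $T$, and let $\xi_r$ be the coordinates of $Be_0$ in a $K$-orthonormal eigenbasis. Then
\begin{equation}\label{cg}
a(e_j)=\min\Bigl\{\sum_rp(\lambda_r)^2\xi_r^2:\deg p\le j,\ p(0)=1\Bigr\}.
\end{equation}
For $0<\varepsilon<1$ define
\[
J(\varepsilon)=\min\{j:a(e_j)\le\varepsilon^2a(e_0)\}.
\]

The \emph{random load} has local load vectors $A_i^{1/2}g_i$. Here $A_i$ is the matrix of $a_i$, and the $g_i$ are standard normal vectors, independent of each other and of $\al$. Given $\al$, the vector $\widetilde A^{-1}f$ is standard normal in $(\wtw,a)$. Hence the $\xi_r$ are independent standard normal variables.

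We call the method \emph{scalable} in a random medium if, for the random load and every $\varepsilon$,
\[
\lim_{j\to\infty}\sup_N\Pr\bigl(J(\varepsilon)>j\bigr)=0 .
\]
Recall the Chernoff bound
\begin{equation}\label{chi}
\Pr(\chi^2_k\le\vartheta k)\le(\vartheta e^{1-\vartheta})^{k/2},\qquad0<\vartheta<1 .
\end{equation}
Applying it to $a(e_0)$, and Markov's inequality to $a(e_j)$, we see that a sufficient condition for scalability is
\begin{equation}\label{suff}
\lim_{j\to\infty}\sup_NN^{-1}\Ex\,a(e_j)=0 .
\end{equation}

\section{Iteration Count Estimates in Random Media}

In this section the load is the random load, and the scaling and constraints are any that satisfy (A1)--(A3).

\begin{theorem}\label{thm:logn}
Let $(\log\al_\tau)_\tau$ be a Gaussian vector with $|\Ex\log\al_\tau|\le\sigma_1$ and covariance matrix between $\sigma_0^2I$ and $\sigma_1^2I$, where $\sigma_0>0$. There are $\varepsilon_0,c,C>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$,
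\[
\exp\bigl(c\sqrt{\log N}\bigr)\le J(\varepsilon)\le\exp\bigl(C\sqrt{\log N}\bigr)
\]
with probability tending to one as $N\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:tail}
Let the $\al_\tau$ be independent, with a common law on $[1,\infty)$.
\begin{enumerate}
\item[(a)] If $\Pr(\al_\tau>t)\le Ce^{-c\sqrt t}$, the method is scalable.
\item[(b)] Suppose that the law has a density at least $c\exp(-Ct^\beta)$ on $[1,\infty)$, with $0<\beta<1/2$. For every $\vartheta<1/(2\beta)$ there is $\varepsilon_0>0$ such that $J(\varepsilon_0)\ge(\log N)^\vartheta$ with probability tending to one.
\end{enumerate}
\end{theorem}

The proofs rest on four lemmas. The first two construct local patterns of the coefficient with a prescribed large eigenvalue. The third shows that this eigenvalue survives in every surrounding medium. The fourth shows that no polynomial of low degree is small on all the resulting eigenvalues.

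\subsection{Local patterns}
Fix an integer $k\ge2$. A \emph{block} is a square array of subdomains. It has a $3\times3$ core, then concentric rings $R_1,\dots,R_{2k}$ of width one subdomain, and then $r_0+1$ buffer rings. Let $Q$ consist of the core and $R_1,\dots,R_{2k}$. An edge is \emph{inner} if both its subdomains belong to $Q$.

Let $U$ be the space of $w\in\prod_{\om_i\in Q}W_i$ with $(Bw)_E\in\Lambda_E$ on the inner edges. Let $B_Qw\in\Lambda$ consist of these jumps, extended by zero. The kernel of $a_Q$ on $U$ consists of the constants, which have no jumps. Define
\[
\lambda_Q(\al)=\max\{P(B_Qw):w\in U,\ a_Q(w)=1\}.
\]
By (A3), this number depends only on the meshes and the coefficient in the block.

Choose coordinates so that the middle row of the core consists of $\om_i=(i-1,i)\times(0,1)$, $i=1,2,3$. All triangles have diameter at most $h_0=1/(9(m+2))$. Define the disjoint half strips
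\[
G_\nu=(\tfrac12,\infty)\times(y_\nu-3h_0,y_\nu+3h_0),\qquad y_\nu=\frac\nu{m+2},\quad1\le\nu\le m+1 .
\]
A triangle of $\om_1\cup\om_2$ is \emph{soft} if its distance from some $\pa G_\nu$ is at most $h_0$.

For $0<s<1$ put $\rho=s^{-1/k}$. We use the normalization $A=1$ for Theorem~\ref{thm:logn}, and $A=1/s$ for Theorem~\ref{thm:tail}. Define on the block
\[
\al^s=\begin{cases}
As&\text{on the soft triangles},\\
A/\rho&\text{on }R_1,R_3,\dots,R_{2k-1},\\
A&\text{elsewhere}.
\end{cases}
\]
A coefficient on the block is \emph{of type} $s$ if $1<\al_\tau/\al^s_\tau<2$ for all $\tau$. The soft triangles isolate $m+1$ channels, and the alternating rings will screen them from the outside.

\begin{lemma}\label{lem:large}
If $\al$ is of type $s$, then $c/s\le\lambda_Q(\al)\le C/s$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{local} and \eqref{basic}, since $\kappa_E\le2/s$.

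For $b\in\R^{m+1}$ let $g=\sum_\nu b_\nu1_{G_\nu}$. Let $w$ be zero outside $W_1\times W_2$, and let its own and ghost functions in $W_1$ and $W_2$ interpolate $g$. Its jump $\mu$ is supported on the edge $E$ between $\om_2$ and $\om_3$, and vanishes at the endpoints. Since $\Lambda_E$ has codimension at most $m$, we can choose $|b|=1$ with $\mu\in\Lambda_E$. Then $w\in U$.

If a triangle of $\om_1\cup\om_2$ is not soft, $g$ is constant within distance $h_0$ of it. Hence only the soft triangles and the segments on their sides contribute to $d(w)$. It follows that $a_Q(w)\le CAs$.

Put $z=\cH_E\mu$ and fix $\nu$. The triangles of $\om_2$ that meet the line $y=y_\nu$ are not soft. One of them has a side on $E$ containing $(2,y_\nu)$. Let $x$ be an endpoint of that side, so that $x\in G_\nu$. By (A1), $z_2$ vanishes on the left side of $\om_2$. Integrating along the line gives $Az_2(x)^2\le Cd(z)$.

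Likewise $z_3$ vanishes on the right side of $\om_3$, and $\al\ge A$ in $\om_3$. Thus $A\|z_3\|_\infty^2\le Cd(z)$. On the chosen side $\al_E\ge A$, so the penalty term of $d_3$ gives $Az_3^E(x)^2\le Cd(z)$. But $z_2(x)-z_3^E(x)=b_\nu$. Summing over $\nu$, we obtain $P(\mu)=a(z)\ge cA$.
\end{proof}

We use four standard facts of semi-algebraic geometry \cite[Chapter 2]{BCR98}.
\begin{itemize}
\item Sets and functions defined from semi-algebraic ones by first-order formulas are semi-algebraic.
\item A semi-algebraic set has finitely many connected components, each semi-algebraic.
\item A semi-algebraic function on an open set is continuous on a dense open semi-algebraic subset.
\item A positive semi-algebraic function of $t$ is at least $t^{-C}$ for large $t$.
\end{itemize}

\begin{lemma}\label{lem:tune}
There is $t_0$ such that, for every block and every $t\ge t_0$, there is an open set $\cA_t$ of coefficient vectors on the block with Lebesgue measure at least $t^{-C}$. Each $\al\in\cA_t$ is of some type $s\simeq1/t$ and satisfies $|\lambda_Q(\al)-t|<1$.
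\end{lemma}

\begin{proof}
Up to translation, only finitely many arrangements of meshes occur in a block, so it suffices to treat one. The set $\cA$ of all coefficients that have a type is open and semi-algebraic. By (A3), $\lambda_Q$ is semi-algebraic on $\cA$, and hence continuous on a dense open semi-algebraic subset.

This subset contains coefficients of every type. By Lemma~\ref{lem:large}, $\lambda_Q$ is therefore unbounded on one of its finitely many components, say $\cA'$. The interval $\lambda_Q(\cA')$ contains all large $t$. For such $t$, the set
\[
\cA_t=\{\al\in\cA':|\lambda_Q(\al)-t|<1\}
\]
is open and nonempty. Consider the supremum of the side lengths, at most one, of cubes contained in $\cA_t$. It is a positive semi-algebraic function of $t$, which gives the bound on the measure. Lemma~\ref{lem:large} gives $s\simeq1/t$.
\end{proof}

\subsection{From local to global eigenvalues}

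\begin{lemma}\label{lem:shield}
Let $t\ge t_0$, and suppose that $\al\in\cA_t$ on each of $n_t$ pairwise disjoint blocks. Whatever the coefficient is elsewhere, $T$ has at least $n_t$ eigenvalues within distance $Ct^{(k+1)/(2k)}$ of $t$.
\end{lemma}

\begin{proof}
First consider one block. Write $\lambda=\lambda_Q(\al)$, let $w\in U$ be a maximizer with $a_Q(w)=1$, and put $\mu=B_Qw$. Then $P(\mu)=\lambda$ and
\begin{equation}\label{euler}
P(\mu,B_Qv)=\lambda\,a_Q(w,v)\qquad\text{for all }v\in U .
\end{equation}

\emph{Step 1: decay across the rings.} For $1\le\nu\le k$ let $O_\nu$ consist of $R_{2\nu},\dots,R_{2k}$. Let $\Gamma_\nu$ be the set of edges between $R_{2\nu-1}$ and $R_{2\nu}$. Denote by $\cE_\nu$ the energy $d_{O_\nu}(w)$ with the terms on $\Gamma_\nu$ omitted, and put $\cE_0=d_Q(w)\le C$.

Let $c_\nu$ be one own nodal value of $w$ in $R_{2\nu}$. On this ring $\al\simeq A$, and consecutive subdomains are linked by their penalty terms and vertex constraints. Hence
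\begin{equation}\label{ring}
A\|w_i-c_\nu\|_\infty^2\le C\cE_\nu\qquad\text{for }\om_i\in R_{2\nu}.
\end{equation}

Define $v$ as follows. Its own functions are $w_i-c_\nu$ in $O_\nu$ and zero in $Q\setminus O_\nu$. On each edge of a subdomain in $Q\setminus O_\nu$, choose the ghost functions so that the jump is zero. All other ghost functions are $w_i^E-c_\nu$. The jump of $v$ is $\mu_E$ on edges with both subdomains in $O_\nu$, and zero on the other inner edges. Thus $v\in U$, whatever the constraints are.

On the edges inside $O_\nu$ we have $\kappa_E\le2\rho$. Lemma~\ref{lem:basic} gives $P(B_Qv)\le C\rho\,\cE_\nu$. By \eqref{euler} and the Cauchy--Schwarz inequality,
\begin{equation}\label{test}
|a_Q(w,v)|\le C(\rho\,\cE_\nu/\lambda)^{1/2}.
\end{equation}

The terms of $a_Q(w,v)$ not on $\Gamma_\nu$ sum to at least $c\,\cE_\nu$, by \eqref{equiv}. On $\Gamma_\nu$ the weight is $\al_E\simeq A/\rho$. There the normal derivatives of $v$ and the differences $v_i^E-v_i$ are at most $C(\cE_\nu/A)^{1/2}$, by \eqref{ring}. The same quantities for $w$ are at most $C(\rho\,\cE_{\nu-1}/A)^{1/2}$. So the terms on $\Gamma_\nu$ are bounded by $C(\cE_\nu\cE_{\nu-1}/\rho)^{1/2}$. With \eqref{test} this gives
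\[
\cE_\nu\le C\bigl(\cE_{\nu-1}/\rho+\rho/\lambda\bigr).
\]
Since $\rho^{-k}=s\simeq1/t\simeq1/\lambda$, iteration yields
\begin{equation}\label{decay}
\cE_k\le C\rho/t .
\end{equation}

\emph{Step 2: extension.} Extend $w-c_k$ by zero outside $Q$. On the edges between $Q$ and the buffer, change the ghost functions so that the jumps vanish, and call this change $z$. The resulting vector $\tilde w$ belongs to $\wtw$, and $B\tilde w=\mu$. The penalty terms of $R_{2k}$ on these edges have weight $\simeq A$ and are included in $\cE_k$. Together with \eqref{ring}, this gives $a(z)\le C\cE_k$.

\emph{Step 3: the residual.} Let $\mu'\in\Lambda$, and now let $v\in\wtw$ be the minimizer in the definition of $K(\mu')$. Let $\eta^2$ be the sum of the $a_i(v)$ over the block. Since $v$ is orthogonal to $\whw$,
\[
K(\mu,\mu')=a(\tilde w,v)=a_Q(w,v)+a(z,v).
\]
Let $\mu''$ be the part of $\mu'$ on the edges between $Q$ and the buffer. As $\cH\mu$ is supported in $Q$, (A1) and \eqref{euler} give
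\[
P(\mu,\mu')=P(\mu,B_Qv)+P(\mu,\mu'')=\lambda\,a_Q(w,v)+P(\mu,\mu'').
\]
On these edges $\kappa_E\le2$, so $P(\mu'')\le C\eta^2$ by Lemma~\ref{lem:basic}. Using $|\lambda-t|<1$ and \eqref{decay}, we conclude that
\begin{equation}\label{residual}
|P(\mu,\mu')-tK(\mu,\mu')|\le C\bigl(1+\lambda^{1/2}+t\,\cE_k^{1/2}\bigr)\eta\le Ct^{(k+1)/(2k)}\eta .
\end{equation}

\emph{Step 4: counting.} Let $\mu_1,\dots,\mu_{n_t}$ be the jumps obtained from the blocks, and put $\bar\mu=\sum_gb_g\mu_g$. If $Bv=\bar\mu$, the definition of $\lambda_Q$ shows that $v$ has energy at least $b_g^2$ in the $g$-th block. Hence $K(\bar\mu)\ge|b|^2$.

Multiply \eqref{residual} by $|b_g|$ and sum over the blocks. They are disjoint, so the corresponding values $\eta^2$ sum to at most $K(\mu')$. Therefore
\[
K\bigl((T-t)\bar\mu\bigr)^{1/2}\le Ct^{(k+1)/(2k)}K(\bar\mu)^{1/2}
\]
on a subspace of dimension $n_t$. If fewer than $n_t$ eigenvalues were within this distance of $t$, a nonzero vector of the subspace would be orthogonal to all their eigenvectors. That vector would violate the inequality.
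\end{proof}

\subsection{A polynomial inequality}
For $q>2$ define the disjoint windows
\[
I_l=\bigl[(l-\tfrac14)^q,(l+\tfrac14)^q\bigr],\qquad l\ge1 .
\]

\begin{lemma}\label{lem:poly}
Given $q>2$ and $l_0\ge1$, there are $b,C>0$ with the following property. For all $l_1\ge l_0$, all $x_l\in I_l$ and all polynomials $p$ of degree at most $l_1-l_0$,
\[
|p(0)|\le C\sum_{l=l_0}^{l_1}e^{-bl}|p(x_l)| .
\]
\end{lemma}

\begin{proof}
Write $x_l=y_l^q$ and $\phi(u)=\log|1-u^{-q}|$. By Lagrange interpolation,
\[
|p(0)|\le\sum_le^{-S_l}|p(x_l)|,\qquad S_l=\sum_{r\ne l}\phi(y_r/y_l),
\]
where both indices run from $l_0$ to $l_1$. The function $\phi$ decreases on $(0,1)$, where it is at most $q\log(1/u)$. It is increasing and negative on $(1,\infty)$. So we only lower $S_l$ by including all $r>l_1$, with $y_r=r$.

For $r\le l-2$, the term $\phi(y_r/y_l)$ is at least the integral of $\phi(y/y_l)$ over $[r+\frac14,r+\frac54]$. For $r\ge l+2$, it is at least the integral over $[r-\frac54,r-\frac14]$. The terms $r=l\pm1$ are at least $-C\log(2l)$, because $|y_r-y_l|\ge\frac12$. The part of $(0,\infty)$ not covered by these intervals lies in $(0,l_0+1]\cup[l-\frac34,l+\frac34]$. The integral of $\phi(y/y_l)$ over it is at most $C\log(2l)$. Hence
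\[
S_l\ge y_l\int_0^\infty\phi(u)\,du-C\log(2l).
\]
Finally, integration by parts gives
\[
\int_0^\infty\phi(u)\,du=q\ \mathrm{p.v.}\!\int_0^\infty\frac{du}{1-u^q}=\pi\cot\frac\pi q ,
\]
which is positive for $q>2$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:logn} and \ref{thm:tail}(b)]
For Theorem~\ref{thm:logn} take $q=3$. For Theorem~\ref{thm:tail}(b) take $q\in(2,1/\beta)$ with $1/(q\beta)>\vartheta$. Choose $k$ with $q(k-1)>2k$. Then $l^{q(k+1)/(2k)}=o(l^{q-1})$. So there is $l_0\ge2$ such that, for $l\ge l_0$ and $t=l^q$, Lemma~\ref{lem:shield} applies and its eigenvalues lie in $I_l$. For large $N$, fix at least $cN$ disjoint blocks.

We first find a lower bound $\gamma_l$ for the probability that $\al\in\cA_{l^q}$ on a block. In Theorem~\ref{thm:tail}(b), the vectors in $\cA_t$ have entries in $[1,Ct]$. Lemma~\ref{lem:tune} and the density bound allow us to take $\gamma_l=\exp(-Cl^{q\beta})$. The events are independent between blocks.

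In Theorem~\ref{thm:logn}, write $\log\al=Y+\sigma_0X$, where $X$ is standard normal and $Y$ is an independent Gaussian vector. The covariance of $Y$ is at most $\sigma_1^2I$, so $|Y|^2\le CN$ with probability tending to one. Condition on such a $Y$. At least half of the blocks have all $|Y_\tau|\le C$, and we keep only these. The vectors in $\cA_t$ now have entries in $[c/t,2]$. There the conditional density of each $\al_\tau$ is at least $\exp(-C\log^2t)$. So we may take $\gamma_l=\exp(-C\log^2l)$, and the events are conditionally independent between blocks.

Let $l_1$ be the largest $l$ with $\gamma_l\ge N^{-1/2}$. For large $N$,
\begin{equation}\label{lone}
l_1\ge\exp\bigl(c\sqrt{\log N}\bigr)\qquad\text{or}\qquad l_1\ge c(\log N)^{1/(q\beta)}
\end{equation}
in Theorem~\ref{thm:logn} or Theorem~\ref{thm:tail}(b), respectively. Also $l_1\le N$.

Let $l_0\le l\le l_1$. By the binomial Chernoff bound and Lemma~\ref{lem:shield}, the window $I_l$ contains at least $cN\gamma_l$ eigenvalues, except with probability $e^{-c\sqrt N}$. Apply \eqref{chi} and take a union bound over $l$. With probability tending to one,
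\[
m_l:=\sum_{\lambda_r\in I_l}\xi_r^2\ge cN\gamma_l\quad(l_0\le l\le l_1),\qquad a(e_0)\le CN .
\]

Let $j\le l_1-l_0$, let $p$ be a minimizer in \eqref{cg}, and let $x_l$ minimize $|p|$ on $I_l$. Then $a(e_j)\ge\sum_lm_lp(x_l)^2$. Lemma~\ref{lem:poly} and the Cauchy--Schwarz inequality give
\[
1\le C\,a(e_j)\sum_{l=l_0}^{l_1}\frac{e^{-2bl}}{m_l}\le\frac{C\,a(e_j)}N\sum_{l=l_0}^\infty\frac{e^{-2bl}}{\gamma_l}.
\]
The series converges in both cases, because $\log(1/\gamma_l)=o(l)$. Hence $a(e_j)\ge cN>\varepsilon_0^2\,a(e_0)$ for some $\varepsilon_0>0$ independent of $N$. Thus $J(\varepsilon_0)>l_1-l_0$, and \eqref{lone} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:logn}]
A union bound gives $\max_\tau|\log\al_\tau|\le C\sqrt{\log N}$ with probability tending to one. By Lemma~\ref{lem:basic}, the condition number is then at most $\exp(C\sqrt{\log N})$. The Chebyshev bound for PCG gives the claim.
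\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}(a)]
List the numbers $\kappa_E$ in order, each with multiplicity $\dim\Lambda_E$. By \eqref{basic} and the min-max principle, the ordered eigenvalues of $T$ are at most $C$ times the entries of this list. Since $\kappa_E\le\oa_E$, there is $c_0>0$ with
\[
\Ex\sum_re^{2c_0\sqrt{\lambda_r}}\le CN .
\]

Bernstein's weighted approximation theorem \cite[Section 1]{Lu07} states that, for every continuous $g$ of compact support on $\R$, there are polynomials $\pi$ for which $\sup_y|g(y)-\pi(y)|e^{-c_0|y|}$ is arbitrarily small. Apply it to $g(y)=\max(1-|y|,0)$. We may take $\pi$ even, and put $p(x)=\pi(\sqrt x)/\pi(0)$. For each $\eta>0$ this gives a polynomial $p$, independent of $N$, with
\[
p(0)=1,\qquad|p(x)|\le\eta\,e^{c_0\sqrt x}\quad\text{for }x\ge1 .
\]
By \eqref{cg}, $\Ex\,a(e_j)\le C\eta^2N$ for $j\ge\deg p$. This is \eqref{suff}.
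\end{proof}

\section{Upper Bounds Beyond the Condition Number}

\subsection{A weighted preconditioner}
The obstruction in Section 4 is that a polynomial which is small on the bulk of the spectrum amplifies the modes above it. It need not amplify modes below it. We therefore move the outliers to the lower end, replacing $P$ by
\begin{equation}\label{damped}
P_*(\mu)=\sum_i\kappa_i^{-1}a_i(\cH\mu).
\end{equation}
The coarse problem and the local solves are unchanged.

\begin{theorem}\label{thm:damp}
Let $\al$ be arbitrary, let $\theta\ge1$, and let $\varphi(\theta)$ be the fraction of subdomains with $\kappa_i>\theta$. With the preconditioner \eqref{damped}, the expectation over the random load satisfies
\[
\Ex\,a(e_j)\le CN\bigl(\varphi(\theta)+e^{-cj/\sqrt\theta}\bigr),\qquad\text{while}\quad\Ex\,a(e_0)\ge N .
\]
Hence this method is scalable whenever $\sup_{N,i}\Pr(\kappa_i>\theta)\to0$ as $\theta\to\infty$, and in particular in all the media of Section 4. In the media of Theorem~\ref{thm:logn}, $\exp(C\sqrt{\log(2/\varepsilon)})$ iterations give $\Ex\,a(e_j)\le\varepsilon^2N$, with the expectation also taken over $\al$.
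\end{theorem}

\begin{proof}
By (A1), (A2) and \eqref{basic},
\[
P_*(\mu)\le C\sum_i\kappa_i^{-1}\sum_{E\subset\pa\om_i}\oa_E|\mu_E|^2\le C\sum_E\ua_E|\mu_E|^2\le C_*K(\mu),
\]
where we take $C_*\ge2$. So all eigenvalues lie in $(0,C_*]$. If $\mu$ vanishes on the edges of every subdomain with $\kappa_i>\theta$, then $P_*(\mu)\ge P(\mu)/\theta\ge K(\mu)/\theta$. Hence at most $CN\varphi(\theta)$ eigenvalues are smaller than $1/\theta$.

Take the Chebyshev polynomial of degree $j$ for $[1/\theta,C_*]$, normalized to one at zero. It is bounded by $2e^{-cj/\sqrt\theta}$ on this interval and by one on $[0,1/\theta]$. Inserting it in \eqref{cg} proves the estimate. Averaging over $\al$ gives \eqref{suff}. In the Gaussian case $\Pr(\kappa_i>\theta)\le C\exp(-c\log^2\theta)$, and we choose $\log\theta=C\sqrt{\log(2/\varepsilon)}$.
\end{proof}

\subsection{Two-valued coefficients}
The lower bounds used a continuum of coefficient values. With only two values and bounded inclusions, a large contrast does little harm.

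\begin{theorem}\label{thm:two}
Let $m=0$, and use the Dirichlet preconditioner with the weights of \cite{DMRX14} or with pointwise weights. Let $\al$ take the values $1$ and $\kappa>1$. Suppose that each connected component of the union of the closed triangles with $\al=\kappa$ has diameter at most $\ell$. Then the spectrum of $T$ lies in $[1,C]\cup[\kappa/C,C\kappa]$, and for every load
\[
J(\varepsilon)\le C(1+\log\kappa)\log(2/\varepsilon).
\]
The constant depends only on $n$, $\delta$ and $\ell$.
\end{theorem}

\begin{proof}
Let $d^0$ be the form $d$ for the coefficient one. Let $d^1$ be the sum of those terms of $d^0$ that belong to a triangle with $\al=\kappa$, or to a segment or boundary mesh side with $\al_E=\kappa$. Then $a\simeq d^0+\kappa d^1$.

The weights in $D$ are $\frac12$, $\frac1{1+\kappa}$ or $\frac\kappa{1+\kappa}$. Let $D_0$ have the weights $\frac12$, $0$ or $1$ in their place, so that $|(D-D_0)\mu|\le C|\mu|/\kappa$. Let $V$ be the space of vectors whose own and ghost functions vanish on all edges. Thus $P(\mu)=\min_{y\in V}a(D\mu+y)$. Define
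\begin{align*}
Z&=\{Bw:w\in\wtw,\ d^1(w)=0\},\\
Z'&=\{\mu\in\Lambda:d^1(D_0\mu+y)=0\text{ for some }y\in V\}.
\end{align*}
Since $B(D_0\mu+y)=\mu$, we have $Z'\subset Z$.

Join two unknowns if they are copies of the same node or occur in the same term of $d^1$. By the diameter assumption, the resulting connected groups have bounded size. The spaces $\wtw$, $\Lambda$, $V$ and the maps and forms $B$, $D_0$, $d^1$ split over these groups, and their restrictions belong to a finite list. Consequently
\[
\dist(Bw,Z)^2\le Cd^1(w),\qquad\dist(\mu,Z')^2\le Cd^1(D_0\mu+y)
\]
for $w\in\wtw$, $\mu\in\Lambda$ and $y\in V$. For the same reason, the vectors $w$ and $y$ in the definitions of $Z$ and $Z'$ can be chosen with norm at most $C$ times that of the jump.

We claim that
\begin{equation}\label{twoscale}
K(\mu)\simeq|\mu|^2+\kappa\dist(\mu,Z)^2,\qquad P(\mu)\simeq|\mu|^2+\kappa\dist(\mu,Z')^2 .
\end{equation}
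By \eqref{basic}, both forms are at least $c|\mu|^2$. Also $a((D-D_0)\mu)\le C|\mu|^2$. The two distance estimates therefore give the lower bounds. For the upper bounds, split $\mu=z+r$, where $z$ is the Euclidean projection onto $Z$ or $Z'$. The vector chosen above for $z$ has energy at most $C|z|^2$, and $a(D_0r)\le C\kappa|r|^2$. This proves \eqref{twoscale}.

The pencil of the two right-hand sides in \eqref{twoscale} has the eigenvalue $1+\kappa$ on $Z\cap(Z')^\perp$, and the eigenvalue one on its orthogonal complement. The min-max principle gives the claim about the spectrum, with a constant $C_1\ge2$.

Following the two-cluster argument of \cite{AL86}, take
\[
p(x)=\Bigl(1-\frac x{C_1}\Bigr)^{j_1}\Bigl(1-\frac x{C_1\kappa}\Bigr)^{j_2}.
\]
Then $|p|\le e^{-j_1/C_1}$ on $[1,C_1]$, and $|p|\le\kappa^{j_1}e^{-j_2/C_1^2}$ on $[\kappa/C_1,C_1\kappa]$. It suffices to choose $j_1=\lceil C_1\log(1/\varepsilon)\rceil$ and $j_2=\lceil C_1^2(j_1\log\kappa+\log(1/\varepsilon))\rceil$.
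\end{proof}

\section{Examples}

\begin{example}
Let $\log\al$ be a stationary Gaussian field with an exponential or Mat\'ern covariance, sampled at the centroids of the triangles. Fix its correlation length and its variance, however small. The centroids are uniformly separated. Hence the covariance matrix is bounded above, by the decay of the kernel, and below, by the positivity of its Fourier transform \cite[Chapter 12]{We05}. By Theorem~\ref{thm:logn}, no method satisfying (A1)--(A3) is scalable. By Theorem~\ref{thm:damp}, each becomes scalable after the weighting \eqref{damped}.
\end{example}

\begin{example}
Let the $\al_\tau$ be independent, with $\Pr(\al_\tau>t)=\exp(1-t^\beta)$ for $t\ge1$. For every $\beta>0$, Lemmas~\ref{lem:basic}, \ref{lem:tune} and \ref{lem:shield} show that the largest eigenvalue of $T$ has order $(\log N)^{1/\beta}$, with probability tending to one. The Chebyshev bound thus gives $J(\varepsilon)\le C(\log N)^{1/(2\beta)}\log(2/\varepsilon)$. For $\beta<1/2$, Theorem~\ref{thm:tail} shows that no smaller exponent is valid at all tolerances. For $\beta\ge1/2$ the count is bounded in probability. The growth of the largest eigenvalue gives no sign of this transition.
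\end{example}

\begin{example}
The edge islands in the third experiment of \cite{DMRX14} satisfy the hypotheses of Theorem~\ref{thm:two}. The counts reported there for $\kappa=10^2,\dots,10^6$ are $44$, $66$, $91$, $121$ and $145$, which is close to linear growth in $\log\kappa$. The theorem shows that the growth is at most logarithmic for any number of subdomains and islands.
\end{example}

These results are asymptotic in $N$ or $\kappa$, and we have not tracked the dependence on $H/h$. The tolerance $\varepsilon_0$ produced by the proofs is very small, because the patterns of Section 4 prescribe the coefficient on many triangles. Theorem~\ref{thm:damp} concerns the random load and does not improve the bound on the condition number. The lower bounds do not apply to adaptive methods that may place arbitrarily many constraints on one edge.

\end{document}
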